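# A FINAL ASCENT THAT TUNING CANNOT REMOVE: WHEN WIDER RELU NETWORKS NEED POLYNOMIALLY MORE NOISY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under label noise, the test loss of a neural network can rise again at large width. Existing theory obtains this *final ascent* for linear random features with a fixed ridge parameter, and tuning the ridge is known to remove it there. We prove that in two-layer ReLU networks the ascent survives optimal tuning and changes the exponent of the learning curve. We use the standard data model of scaling-law theory: Gaussian inputs with a power-law spectrum and a noisy linear teacher. First, we show that a network of sublinear width, trained by gradient flow in the usual $1/\sqrt m$ parameterization, beats every sufficiently wide network by a power of the sample size. This holds even if an oracle chooses the weight decay and stopping time of the wide network. The proof for the narrower network does not linearize it. Then, for large output scale, we determine the entire optimally tuned loss curve up to logarithmic factors. It descends, rises as an explicit power of the width, and ends on a plateau far above its minimum. Finally, we show that randomly dropping weights of a wide network achieves a rate that no $\ell_2$ penalty can reach.

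## 1 INTRODUCTION

Xue et al. (2022) observed that label noise can add a final ascent to the double descent curve. They also found that the ascent persists under robust training, and that reducing the density of a network can help more than strengthening its $\ell_2$ regularization. Their theory covers linear random features with a fixed ridge parameter. In that model the ascent is a matter of insufficient regularization, and density is exactly equivalent to the ridge parameter.

Later work supports the view that harm from width is a tuning artifact. Simon et al. (2024) showed, under a Gaussian universality ansatz, that optimally tuned random feature regression always benefits from more features. They proposed the same statement for neural networks as a goal for theory. This leaves a basic question: can width itself hurt a network whose regularization is chosen as well as possible?

We answer this question for two-layer ReLU networks on power-law data. We find that

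*under label noise, very wide networks have a strictly worse scaling exponent than networks of intermediate width, and no choice of weight decay or stopping time closes the gap.*

All networks we compare have more parameters than training examples. As an example, let the input variances decay as $i^{-3}$, and let the signal energy beyond coordinate $J$ be of order $J^{-2}$. With $n$ examples, the best loss of a very wide network is $n^{-2/5}$ up to logarithms. A network of width slightly above $n^{6/13}$ reaches nearly $n^{-6/13}$. At large output scale we also prove that, between these two levels, the optimally tuned loss *grows* with the width $m$ as $m^{4/9}$.

The results have three implications. First, width is a regularizer in its own right, which early stopping and weight decay cannot replace. Second, more data does not eliminate the ascent. It moves the ascent to larger widths and makes it taller on a logarithmic scale. Third, in a nonlinear network, reducing density can do what reducing width does.

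## 2 RELATION TO PRIOR WORK

The final ascent, the noise-to-sample-size ratio and the study of density come from Xue et al. (2022). The opposite conclusion under optimal ridge appears in Nakkiran et al. (2021) and Simon et al. (2024). These works concern linear regression and random features, where a neuron supplies one feature. We train the hidden layer, so our theorems do not contradict theirs. They show that the conclusion does not carry over to trained hidden layers.

Non-monotone dependence on width is known in other settings. Adlam & Pennington (2020) found triple descent for tangent kernels on isotropic data. On isotropic data, Montanari & Zhong (2022) showed that the tangent model is close to its infinite-width limit once it has many more parameters than samples. Kim (2026) constructed random feature models whose first finite-width correction has either sign. Girardin et al. (2026) used replica-symmetric predictions to show that width regularizes quadratic networks. In their model, tuning the explicit regularization attains the same optimal rate as tuning the width. We prove a separation between these two rates.

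Our data model is that of Maloney et al. (2022) and Lin et al. (2024). Paquette et al. (2026) proved that polynomial random features preserve the spectral exponent of such data. Our lower bounds rely on the high Hermite degrees of ReLU, which their theorem does not cover. Early stopping and weight decay toward initialization are two methods with guarantees against label noise in wide networks (Li et al., 2020; Hu et al., 2020), and we optimize over both.

Several of our tools are standard: lazy training (Du et al., 2019; Chizat et al., 2019), eigenvalue bounds from one high Hermite degree (Oymak & Soltanolkotabi, 2020), the comparison of gradient flow with ridge regression (Ali et al., 2019), and effective-dimension bounds for ridge regression (Rudi & Rosasco, 2017).

## 3 THEORETICAL ANALYSIS OF TWO-LAYER RELU NETWORKS

Fix $\alpha>1$ and $0<\beta<\alpha$. Let $n\le d\le n^2$ and $1\le\sigma^2\le\sqrt n$. The $n$ training examples are independent copies of

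$$x\sim\mathcal N(0,\Sigma),\qquad y=\theta\cdot x+\epsilon,\qquad \Sigma=\operatorname{diag}(i^{-\alpha})_{i\le d},\qquad i^{-\alpha}\theta_i^2=i^{-1-\beta}.$$

The label noise $\epsilon$ is independent of $x$ and uniform on $\{\pm\sigma\}$. The condition $\beta<\alpha$ is the "hard task" regime, in which $\|\theta\|$ grows polynomially with $d$. We write $\kappa=\sigma^2/n$ for the noise-to-sample-size ratio and $\mathbf{Risk}(f)=\mathbb E_x(f(x)-\theta\cdot x)^2$.

The network has independent initial weights $w_j\sim\mathcal N(0,I_d)$ and fixed, independent, uniformly random output signs $a_j$. We subtract its initial output and multiply by an output scale $s$:

$$f_\delta(x)=\frac{s}{\sqrt m}\sum_{j=1}^m a_j\Big[\big((w_j+\delta_j/s)\cdot x\big)_+-(w_j\cdot x)_+\Big].$$

The usual parameterization is $s=1$. Starting from $\delta=0$, we run gradient flow on $\frac1{2n}\sum_i(f_\delta(x_i)-y_i)^2+\frac\lambda2\|\delta\|^2$:

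$$\delta_j'=-\frac{a_j}{n\sqrt m}\sum_{i=1}^n\big(f_\delta(x_i)-y_i\big)\chi_{ij}\,x_i-\lambda\delta_j. \tag{1}$$

Here $\chi_{ij}(t)\in[0,1]$ equals $1$ if neuron $j$ has positive preactivation on $x_i$ and $0$ if it is negative. This differential inclusion has global absolutely continuous solutions, and our results hold for every choice of solution. Define

$$\mathbf{Risk}^*(m)=\inf_{\lambda\ge0,\;t\ge0}\mathbf{Risk}(f_{\delta(t)}).$$

The infimum is taken after the data, noise and initialization are drawn. It therefore lower bounds the risk of any tuning procedure.

Throughout, $n$ is sufficiently large and $L=\log n$. Constants $c,C>0$ depend only on the fixed exponents. The notations $\tilde O$ and $\tilde\Theta$ hide factors $L^{\pm C}$. "With high probability" (w.h.p.) means with probability at least $1-C/L$, for each given width.

### 3.1 THE FINAL ASCENT UNDER OPTIMAL REGULARIZATION

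Let $\tau=\max\{\beta,\alpha-\beta/2\}$, and set

$$\gamma_0=\frac{\tau}{1+\beta+\tau(1-1/\alpha)},\qquad\gamma_\infty=\frac{\alpha}{\alpha+\beta}.$$

Since $\tau<\alpha$, we have $\gamma_0<\gamma_\infty<1$.

**Theorem 1.** *Let $\sigma=s=1$ and fix $\gamma\in(\gamma_0,\gamma_\infty)$.*

*(a) For $m=\lceil n^\gamma\rceil$, early stopping without weight decay gives, w.h.p.,*

$$\mathbf{Risk}^*(m)\le CL^3\,n^{-\frac{\beta}{\alpha+\beta}-\frac{\beta(\alpha-1)}{\alpha(\beta+1)}(\gamma_\infty-\gamma)}.$$

*(b) For every $m\ge n^C$, w.h.p., $\mathbf{Risk}^*(m)=\tilde\Theta\big(n^{-\frac{\beta}{\alpha+\beta}}\big)$.*

See Appendix A.1 for the proof. The network in part (a) has far fewer neurons than examples, and it is trained for a time much longer than its width. The usual linearization estimates give no control in this regime. We instead compare the network with a moving linear predictor through an exact energy identity.

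### 3.2 THE FULL LOSS CURVE

For large output scale we obtain matching bounds along the whole curve. Define

$$m_\infty=\kappa^{-\frac{\alpha}{\alpha+\beta}},\qquad \rho(m)=\frac1m+\Big(\kappa\,\min\{m,m_\infty\}^{1-1/\alpha}\Big)^{\frac{\beta}{\beta+1}}.$$

**Theorem 2.** *Let $m\ge16\log n$ and $s\sqrt m\ge n^C$. Then, w.h.p.,*

$$\mathbf{Risk}^*(m)=\tilde\Theta\big(\rho(m)\big).$$

*Moreover, w.h.p. the flow with $\lambda=0$ drives the training loss to zero.*

The proof is in Appendices A.2–A.4. The last statement shows that the entire curve lies beyond the interpolation threshold. With $m_{\rm opt}=\kappa^{-\alpha\beta/(2\alpha\beta+\alpha-\beta)}$, the curve has three phases.

| Width | Optimally tuned risk | Shape |
|---|---|---|
| $m\le m_{\rm opt}$ | $1/m$ | descent |
| $m_{\rm opt}\le m\le m_\infty$ | $\kappa^{\frac\beta{\beta+1}}\,m^{\frac{\beta(\alpha-1)}{\alpha(\beta+1)}}$ | final ascent |
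| $m\ge m_\infty$ | $\kappa^{\frac{\beta}{\alpha+\beta}}$ | plateau |

The minimum $1/m_{\rm opt}$ is polynomially below the plateau, because $(\alpha-1)(\alpha-\beta)>0$. The gap can be large. For fixed $\beta$ and growing $\alpha$, the exponent at the best width tends to $\beta/(2\beta+1)$, while the exponent at infinite width tends to zero.

### 3.3 REDUCING DENSITY OUTPERFORMS EVERY $\ell_2$ PENALTY

We now keep each first-layer weight independently with probability $p$ and hold the others at zero. Equivalently, neuron $j$ receives $x^{(j)}=M_j\odot x$, where $M_j$ has independent Bernoulli$(p)$ entries. Write $\mathbf{Risk}^*(m,p)$ for the optimally tuned risk.

**Theorem 3.** *Let $pm\ge1$ and $s\sqrt m\ge(n/p)^C$. Then, w.h.p.,*

$$\mathbf{Risk}^*(m,p)=\tilde O\big(\rho(pm)+n^{-\beta/\alpha}\big).$$

*In particular, for $m\ge m_\infty$ and $p=m_{\rm opt}/m$, w.h.p. $\mathbf{Risk}^*(m,p)\le n^{-c}\,\mathbf{Risk}^*(m)$.*

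See Appendix A.5 for the proof. Thus the equivalence between density and $\ell_2$ regularization in the linear model of Xue et al. (2022) fails for ReLU networks by a polynomial factor. It fails in the direction seen in their experiments.

## 4 HOW SAMPLE SIZE MOVES THE ASCENT

Xue et al. (2022) noted that experiments cannot tell whether more data removes the ascent or only shifts it. Their linear theory predicts removal. In our setting it is shifted. As $\kappa\to0$, the optimal width $m_{\rm opt}$ diverges, so $\rho$ eventually decreases on any fixed range of widths. Meanwhile, the ratio of the plateau to the minimum grows as a power of $1/\kappa$.

## 5 A CLOSER LOOK AT THE MECHANISM

Since $z_+=z/2+|z|/2$, the network is a linear function plus an even function. Only the linear part carries signal. To learn the first $J$ coordinates of the teacher, training must fit the directions of the tangent kernel with eigenvalue above roughly $J^{-\alpha}$.

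The even part contributes such directions as well. The kinks of different neurons are nearly orthogonal at high Hermite degree, so each pair of a neuron and a coordinate $i$ gives a direction with eigenvalue about $i^{-\alpha}/m$. Up to logarithms, $Jm^{1-1/\alpha}$ of these exceed $J^{-\alpha}$, until the count saturates at $J^\alpha$. Each absorbs label noise of energy $\kappa$. Weight decay and early stopping act through eigenvalues, so they cannot suppress these directions while keeping the signal. Balancing the bias $J^{-\beta}$ against the variance $\kappa Jm^{1-1/\alpha}$ gives the ascent.

## 6 CONCLUSION

The final ascent occurs in trained, overparameterized ReLU networks on a standard data model. It has polynomial height and survives oracle tuning of weight decay and stopping time. Reducing width or density lowers it by a polynomial factor.

Our analysis has limits. The teacher is linear, the output layer is fixed, weight decay is toward initialization, and the logarithmic factors can be large at practical sample sizes. At $s=1$ we prove the separation, whereas the matching bounds along the whole curve require a large output scale. We make no claim about clean labels or about mean-field scaling, where $s$ decreases with the width.

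## A THEORETICAL RESULTS

**Notations:** We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and $v_{\le J},v_{>J}$ for coordinate restrictions. The symbols $P_n$ and $P$ denote empirical and population averages, and $\|h\|_n^2=P_nh^2$. The $k$-th largest eigenvalue is $\mu_k$. The odd part of $f_\delta$ is $(V\delta)\cdot x$, where

$$V\delta=\frac1{2\sqrt m}\sum_ja_j\delta_j.$$

Put $\bar m=\min\{m,m_\infty\}$, $J=(\kappa\bar m^{1-1/\alpha})^{-1/(\beta+1)}$ and $N=J\bar m^{1-1/\alpha}$. Direct substitution gives

$$\rho(m)=\tfrac1m+J^{-\beta},\quad \kappa N=J^{-\beta},\quad \bar m=\min\{m,J^\alpha\}\le N,\quad n^c\le J\le N\le m_\infty\le n^{\gamma_\infty}. \tag{2}$$

If $m>m_\infty$, then $N=J^\alpha=m_\infty$. If $m\le m_\infty$, the integer $I=\lceil J/m^{1/\alpha}\rceil$ satisfies

$$N\le mI\le2N,\qquad J^\alpha I^{1-\alpha}\le N. \tag{3}$$

We use three standard facts.

- A nonnegative quadratic form $Q$ in a centered Gaussian vector satisfies $\mathbb EQ^2\le3(\mathbb EQ)^2$ and $\mathbb P(Q>t\,\mathbb EQ)\le\sqrt2e^{-t/4}$.
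- A chi-squared variable satisfies $\mathbb P(\chi^2_q\le q/100)\le e^{-q}$.
- (Talagrand's inequality.) A convex $1$-Lipschitz function of independent uniform signs deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2}$.

### A.1 PROOF OF THEOREM 1

Part (b) is the case $s=1$ of Theorem 2. For part (a) we need a complexity bound for the nonlinear network.

**Lemma 4.** *For $i\le n$ and $j\le k\le n+1$, let $\phi_{ij}:\mathbb R\to\mathbb R$ be $\Lambda_i$-Lipschitz with $\phi_{ij}(0)=0$. For fixed vectors $x_i$ and independent uniform signs $\xi_i$,*

$$\mathbb E\sup_{\sum_j\|d_j\|\le B}\Big|\frac1n\sum_i\xi_i\sum_j\phi_{ij}(d_j\cdot x_i)\Big|\le C\sqrt L\,BH,\qquad H=\frac1n\Big(\sum_i\Lambda_i^2\|x_i\|^2\Big)^{1/2}.$$

*Proof.* Let $Y_{j,b}$ be the supremum for the single term $j$ over $\|d_j\|\le b$. The contraction inequality (Ledoux & Talagrand, 1991) gives $\mathbb EY_{j,b}\le2bH$. By bounded differences, $Y_{j,b}$ has sub-Gaussian deviations at scale $CbH$. Let $b$ range over $B2^{-l}$, $0\le l\le\lceil\log_2k\rceil$. Then $\mathbb E\max_{j,b}Y_{j,b}/b\le C\sqrt LH$. Rounding each $\|d_j\|$ up to this grid gives radii with sum at most $3B$. □

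Let $\mathcal H(B)=\{x\mapsto f_\delta(x)-q\cdot x:\|\delta\|,\|q\|\le B\}$. Lemma 4 applies to this class with $d_j=\delta_j/\sqrt m$, $d_{m+1}=q$ and radius $2B$.

In this proof write $\rho=J^{-\beta}$, $T=J^\alpha$ and $K=L^3$. The bound claimed in (a) is $CK\rho$. By (2) and the assumption $\gamma>\gamma_0$,

$$n\ge m/\rho,\qquad m\ge n^c/\rho,\qquad m\ge n^cT\sqrt\rho. \tag{4}$$

Consequently $n\ge n^c\rho^{-2}$, $n\ge n^cT$ and $m^2\ge n^cT$.

**Step 1: an energy identity.** Define a reference path that does not depend on the data:

$$\theta(t)=\theta-e^{-t\Sigma/4}\theta,\qquad z(t)=\theta(t)-\theta,\qquad\delta^*_j(t)=2a_j\theta(t)/\sqrt m.$$

Then $V\delta^*=\theta(t)$ and $(\delta^*)'=-V^\top\Sigma z$. Splitting the coordinate sums at $i=(1+t)^{1/\alpha}$ gives

$$\|z\|_\Sigma\le C(1+t)^{-\frac\beta{2\alpha}},\qquad\|z'\|_\Sigma\le C(1+t)^{-1-\frac\beta{2\alpha}},\qquad\|\theta(t)\|\le C(1+t)^{\frac12-\frac\beta{2\alpha}}.$$

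Hence, for each fixed $e\ge0$,

$$\int_0^\infty(1+\min\{t,T\})^e\,\|z'(t)\|_\Sigma\,dt\le CL\,(1+T^e\sqrt\rho). \tag{5}$$

Run (1) with $\lambda=0$. Put $D=\delta-\delta^*$ and $h(x)=f_\delta(x)-\theta(t)\cdot x$. The training residual is $r_i=h(x_i)+z\cdot x_i-\epsilon_i$. Let $\psi_i=(a_j\chi_{ij}x_i/\sqrt m)_j$ and $\pi_i=\frac1m\sum_j(2\chi_{ij}-1)$.

An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule therefore holds with the given $\chi_{ij}$, and for almost every $t$,

$$D'=-P_n[r\psi]+V^\top\Sigma z,\qquad h'(x_i)=\psi_i\cdot D'+\pi_i\,z'\cdot x_i.$$

Define

$$\mathcal E=\tfrac12\|h\|_n^2-P_n[\epsilon h]+(P_n-P)[(z\cdot x)h].$$

By parity, $P[(z\cdot x)h]=z^\top\Sigma VD$. Differentiating gives

$$\mathcal E'=-\|D'\|^2+(P_n-P)[(z'\cdot x)h]+P_n[h\,\pi\,(z'\cdot x)]+P_n[\zeta\pi],\qquad\mathcal E(0)=0, \tag{6}$$

where $\zeta=(z\cdot x-\epsilon)(z'\cdot x)$.

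Let $t_*$ be the largest $t\le T$ with $\int_0^t\|D'\|^2\le K\rho$. For $t\le t_*$, Cauchy–Schwarz gives $\|D(t)\|^2\le m\,b(t)^2$ and $h\in\mathcal H(B(t))$, where

$$b(t)^2=K\rho t/m,\qquad B(t)=C\sqrt K\,(1+\min\{t,T\})^{\frac12-\frac\beta{2\alpha}}.$$

**Step 2: the last three terms of (6).** Define

$$Z_1(t)=\sup_{h\in\mathcal H(B(t))}\big|(P_n-P)[(z'\cdot x)h]\big|,\qquad Z_2(t)=\sup\|\pi\,(z'\cdot x)\|_n,\qquad Z_3(t)=\sup|P_n[\zeta\pi]|.$$

The last two suprema range over $\|D\|^2\le mb(t)^2$ and all admissible $\chi_{ij}$. Write $w_j^*=w_j+\delta_j^*(t)$ and $b=b(t)$.

*Bound on $Z_1$.* Symmetrization and Lemma 4 give $\mathbb EZ_1\le C\sqrt L\,B(t)\|z'\|_\Sigma/\sqrt n$.

*Bound on $Z_2$.* Given $x_i$, the signs of $w_j^*\cdot x_i$ are independent and symmetric, so their average has second moment $1/m$. The value $2\chi_{ij}-1$ can differ from this sign only if $|w_j^*\cdot x_i|\le b^{2/3}\|x_i\|$ or $\|D_j\|>b^{2/3}$. The first event has probability at most $b^{2/3}$, independently over $j$. The second holds for at most a fraction $b^{2/3}$ of the neurons. Thus $\mathbb EZ_2\le C\|z'\|_\Sigma(m^{-1/2}+b^{2/3})$.

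*Bound on $Z_3$.* For $\eta>0$, let $\varphi(u)$ be $u/\eta$ clipped to $[-1,1]$, and let $\tilde\varphi(u)=(1-|u|/\eta)_+$. At preactivation $u$ we have $|2\chi-1-\varphi(u)|\le\tilde\varphi(u)$. With $u_j=(w_j^*+D_j)\cdot x$, it follows that

$$|P_n[\zeta\pi]|\le\Big|P_n\Big[\frac\zeta m\sum_j\varphi(u_j)\Big]\Big|+P_n\Big[\frac{|\zeta|}m\sum_j\tilde\varphi(u_j)\Big].$$

Subtract the value at $D=0$, symmetrize, and apply Lemma 4 with $d_j=D_j/m$ and $\Lambda_i=|\zeta_i|/\eta$. This shows that replacing $P_n$ by $P$ in both terms, uniformly in $D$, costs at most $C\|z'\|_\Sigma(1+\sqrt L\,b/\eta)/\sqrt n$ in expectation.

The first population term is zero, since $\varphi$ is odd and $\epsilon$ is centered. For the second, conditioning on $w\cdot x$ gives

$$P[|\zeta|\tilde\varphi(w\cdot x)]\le C\|z'\|_\Sigma\min\{1,\eta/\|w\|_\Sigma\}.$$

Anderson's inequality and the chi-squared bound with $q=\lceil L\rceil$ give $\mathbb P(\|w_j^*\|_\Sigma<2L^{-\alpha})\le1/n$. At most a fraction $b^2L^{2\alpha}$ of the neurons have $\|D_j\|>L^{-\alpha}$. All other neurons satisfy $\|w_j^*+D_j\|_\Sigma\ge L^{-\alpha}$. Choosing $\eta=b^{1/2}n^{-1/4}$ yields

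$$\mathbb EZ_3\le L^C\|z'\|_\Sigma\big(n^{-1/2}+b^{1/2}n^{-1/4}+b^2\big).$$

We integrate the three bounds using (5) and then apply (4):

$$\begin{aligned}
\mathbb E\int_0^\infty Z_1&\le L^C\big(n^{-1/2}+\rho\sqrt{T/n}\big)\le n^{-c}\rho,\\
\mathbb E\int_0^TZ_2&\le L^C\big(m^{-1/2}+(\rho/m)^{1/3}+\sqrt\rho\,(\rho T/m)^{1/3}\big)\le n^{-c}\sqrt\rho,\\
\mathbb E\int_0^TZ_3&\le L^C\Big(n^{-1/2}+\big(\tfrac{\rho}{mn}\big)^{1/4}+\sqrt\rho\,\big(\tfrac{\rho T}{mn}\big)^{1/4}+\tfrac\rho m+\tfrac{\rho^{3/2}T}{m}\Big)\le n^{-c}\rho.
\end{aligned}$$

By Markov's inequality, w.h.p. these integrals are at most $\rho$, $\sqrt\rho$ and $\rho$. Since $z(t)=-\int_t^\infty z'$ and $B(t)$ is nondecreasing, the last term in the definition of $\mathcal E$ is also at most $\int_0^\infty Z_1\le\rho$ in absolute value.

**Step 3: how much noise the network can fit.** We claim that, w.h.p.,

$$P_n[\epsilon h]\le\tfrac14\|h\|_n^2+CL\sqrt K\rho\qquad\text{for all }h\in\mathcal H(B(T)). \tag{7}$$

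Condition on the initialization and the inputs. W.h.p. $\max_i\|x_i\|^2\le CL$ and $P_n\|x_{>I}\|^2\le CLI^{1-\alpha}$. Call the first $I$ coordinates of $\delta_1,\dots,\delta_m,q$ the *head*. The heads have an $n^{-2}$-net of size $e^{CmIL}$. Rounding to this net changes each $h(x_i)$ by at most $1/n\le\rho$.

Fix a head in the net, and let $h_0$ be the function with this head and zero tail. Since $\mathbb E_\epsilon P_n[\epsilon h_0]=0$, we may apply Lemma 4 to $h-h_0$ with the vectors $(x_i)_{>I}$. For any nonempty set of functions with this head, it gives

$$\mathbb E_\epsilon\sup P_n[\epsilon h]\le CL\,B(T)\sqrt{I^{1-\alpha}/n}\le CL\sqrt K\rho.$$

Here we used $B(T)^2\le CK\rho T$, (3) and $N=n\rho$. On the set where $\|h\|_n\le u$, the supremum is convex and $(u/\sqrt n)$-Lipschitz in $\epsilon$. Apply Talagrand's inequality with a union bound over the net and over dyadic $u\in[1/n,n^2]$. All deviations are then at most $Cu\sqrt{mIL/n}\le Cu\sqrt{L\rho}$, which proves (7).

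**Step 4: conclusion.** Let $U=\sup_{t\le t_*}\|h\|_n$. Integrating (6) and using Steps 2 and 3 gives, for $t\le t_*$,

$$\tfrac14\|h\|_n^2+\int_0^t\|D'\|^2\le CL\sqrt K\rho+U\sqrt\rho.$$

Thus $U^2$ and $\int_0^{t_*}\|D'\|^2$ are both at most $CL^{5/2}\rho<K\rho$. By continuity, $t_*=T$.

We pass to the test loss with Theorem 1 of Srebro et al. (2010), applied to the squared loss with zero labels. It states that if a class is bounded by $M$ and has worst-case Rademacher complexity at most $\mathcal R$, then with probability $1-1/n$ all its members satisfy

$$Ph^2\le2P_nh^2+C(L^3\mathcal R^2+LM^2/n).$$

Apply it to $\mathcal H(B(T))$ multiplied by $\mathbf 1\{\|x\|\le L\}$. We have $|h(x)|\le2B(T)\|x\|$, and Lemma 4 gives $\mathcal R\le L^CB(T)/\sqrt n$. The region $\|x\|>L$ contributes at most $1/n$ to $Ph^2$. At time $T$ we therefore have

$$Ph^2\le2K\rho+L^C\rho T/n+1/n\le3K\rho.$$

Finally, $\mathbf{Risk}(f_{\delta(T)})\le2Ph^2+2\|z(T)\|_\Sigma^2\le CK\rho$. □

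### A.2 REDUCTION TO THE TANGENT MODEL

This subsection allows masks; the dense case is $x^{(j)}=x$. Define

$$\psi(x)=m^{-1/2}\big(a_j\mathbf 1\{w_j\cdot x^{(j)}>0\}\,x^{(j)}\big)_{j\le m},\qquad S=P[\psi\psi^\top],\qquad\hat S=\Phi^\top\Phi,$$

where $\Phi$ has rows $\psi(x_i)/\sqrt n$. Put $\bar y=(y_i)_i/\sqrt n$. Gradient flow for the linear model $\psi\cdot\delta$ has the solution $\delta^\circ=g(\hat S)\Phi^\top\bar y$, where

$$g(u)=\int_0^te^{-(u+\lambda)t'}dt',\qquad\frac1{u+\Lambda}\le g(u)\le\frac2{u+\Lambda},\qquad\Lambda=\lambda+\frac1t. \tag{8}$$

**Lemma 5.** *Let $K\ge n$ and $s\sqrt m\ge K^C$. W.h.p., $\|f_{\delta(t)}-\psi\cdot\delta^\circ(t)\|_{L^2}\le1/n$ for all $t$ and all $\lambda$ with $\lambda+\lambda_{\min}(\Phi\Phi^\top)\ge1/K$. If $\lambda=0$ satisfies this condition, the corresponding training loss tends to zero.*

*Proof.* W.h.p. $\|\Phi\|,\|\bar y\|\le K$, so $\|\delta^\circ\|\le K^3$. Put $B=K^3+1$. Let $\omega(x)^2$ be $\|x\|^2$ times the largest fraction, over $\|\delta\|\le B$, of neurons with $x^{(j)}\ne0$ and $|w_j\cdot x^{(j)}|\le|\delta_j\cdot x^{(j)}|/s$.

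For any $u>0$, such a neuron has $|w_j\cdot x^{(j)}|\le u\|x^{(j)}\|$ or $\|\delta_j\|>su$. Hence $\mathbb E_w\omega(x)^2\le\|x\|^2(u+B^2/(ms^2u^2))$. Optimizing $u$ shows that, w.h.p., $\varepsilon:=\|\omega\|_n+\|\omega\|_{L^2}$ is below any prescribed power of $1/K$ once $C$ is large enough. For $\|\delta\|\le B$ we have $|f_\delta-\psi\cdot\delta|\le B\omega$.

Let $\Delta=\delta-\delta^\circ$, and let $r$ be the residual vector divided by $\sqrt n$. As long as $\|\Delta\|\le1$,

$$\delta'=-(\Phi+E)^\top r-\lambda\delta,\qquad r'=(\Phi+E)\delta',\qquad\Delta'=-(\hat S+\lambda)\Delta-\Phi^\top e-E^\top r,$$

with $\|E(t)\|\le\varepsilon$, $\|e(t)\|\le B\varepsilon$ and $\|r\|\le K^{O(1)}$.

The component of $\Delta$ in the row space of $\Phi$ contracts at rate at least $1/K$, so its norm is at most $K^{O(1)}\varepsilon$. The orthogonal component has norm at most $\varepsilon\int_0^te^{-\lambda(t-t')}\|r(t')\|dt'$. If $\lambda\ge1/(2K)$, this is at most $K^{O(1)}\varepsilon$. Otherwise $(\Phi+E)(\Phi+E)^\top\succeq1/(4K)$, so

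$$\|r(t)\|\le Ke^{-t/(4K)}+K^{O(1)}\lambda,$$

and the same bound follows. Thus $\|\Delta\|\le K^{O(1)}\varepsilon<1$ for all time. Since $\|S\|\le\operatorname{tr}\Sigma\le C$, both claims follow. □

**Lemma 6.** *Fix the initialization, $\nu>0$ and a vector $\delta^*$. Suppose that $\psi(x)^\top(S+\nu)^{-1}\psi(x)\le Q(x)$ for a nonnegative quadratic form with $PQ\le n/L^3$. Then, w.h.p.,*

$$\tfrac12(S+\nu)\preceq\hat S+\nu\preceq\tfrac32(S+\nu), \tag{9}$$

*and the ridge solution $\delta_\nu=(\hat S+\nu)^{-1}\Phi^\top\bar y$ satisfies*

$$\mathbf{Risk}(\psi\cdot\delta_\nu)+\nu\|\delta_\nu\|^2\le CL\Big(\mathbf{Risk}(\psi\cdot\delta^*)+\nu\|\delta^*\|^2+\kappa\operatorname{tr}S(S+\nu)^{-1}\Big).$$

*Proof.* Set $\xi=(S+\nu)^{-1/2}\psi\,\mathbf 1\{Q\le12n/L^2\}$. W.h.p. no sample is truncated, and truncation changes the second moment matrix by $O(n^{-1/2})$ in norm.

We use Theorem 7.7.1 of Tropp (2015). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le U$ and $\sum\mathbb EX_i^2\preceq W$, and put $v=\|W\|$. Then, for $u\ge\sqrt v+U/3$,

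$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge u\Big)\le8\,\frac{\operatorname{tr}W}{v}\exp\Big(-\frac{u^2}{2v+2Uu/3}\Big).$$

Take $X_i=(\xi_i\xi_i^\top-P\xi\xi^\top)/n$, $U=12/L^2$, $u=1/4$ and $W=U(P\xi\xi^\top+e_1e_1^\top)$. The failure probability is at most $Cne^{-cL^2}$, which proves (9).

Write $\delta_\nu=\bar\delta+(\hat S+\nu)^{-1}P_n[\epsilon\psi]$, where $\bar\delta$ minimizes $F(\delta)=\|\psi\cdot\delta-\theta\cdot x\|_n^2+\nu\|\delta\|^2$. Then $\|\bar\delta-\delta^*\|^2_{\hat S+\nu}=F(\delta^*)-F(\bar\delta)\le F(\delta^*)$. By (9),

$$\|\delta_\nu-\delta^*\|_{S+\nu}^2\le4F(\delta^*)+8\|P_n[\epsilon\psi]\|^2_{(S+\nu)^{-1}}.$$

The last squared norm has mean $\kappa\operatorname{tr}S(S+\nu)^{-1}$. Markov's inequality and the triangle inequality finish the proof. □

For $J_1\ge1$ we will use $\delta^*_j=2a_jM_j\odot\theta_{\le J_1}/(p\sqrt m)$. Then $\psi\cdot\delta^*$ is an average of $m$ independent functions with mean $\theta_{\le J_1}\cdot x$ and expected squared $L^2$ norm at most $C/p$. Since $\beta<\alpha$, averaging over the initialization gives

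$$\mathbb E\,\mathbf{Risk}(\psi\cdot\delta^*)\le C\Big(\frac1{pm}+J_1^{-\beta}\Big),\qquad\mathbb E\|\delta^*\|^2\le\frac CpJ_1^{\alpha-\beta}. \tag{10}$$

### A.3 COUNTING THE DIRECTIONS THAT FIT NOISE

Here $p=1$. Let $u_j=\Sigma^{1/2}w_j/\|w_j\|_\Sigma$ and $\tilde x=\Sigma^{-1/2}x$. We identify the Hermite polynomials of degree $\ell$ in $\tilde x$ isometrically with symmetric $\ell$-tensors. For a unit vector $u$, the degree-$\ell$ components of $(u\cdot\tilde x)_+$ and $\mathbf 1\{u\cdot\tilde x>0\}$ are $b_\ell u^{\otimes\ell}$ and $c_\ell u^{\otimes\ell}$. The classical coefficients satisfy $b_\ell^2\asymp\ell^{-5/2}$ for even $\ell\ge2$ and $c_\ell^2\asymp\ell^{-3/2}$ for odd $\ell$.

**Lemma 7.** *There is an even $\ell_0\le CL^{\alpha+1}$ with $\mathbb E|u_1\cdot u_2|^{\ell_0-2}\le4n^{-10}$.*

*Proof.* Put $q=\lceil10L\rceil$ and condition on $u_2$. The first $q+1$ coordinates contain a $q$-dimensional subspace orthogonal to $u_2$. On it, $\Sigma^{1/2}w_1$ has covariance at least $(q+1)^{-\alpha}$. Outside an event of probability $3e^{-q}$, its projection on this subspace has squared norm at least $cq^{1-\alpha}$, and $\|w_1\|_\Sigma^2\le Cq$. Then $1-(u_1\cdot u_2)^2\ge cq^{-\alpha}$. Take $\ell_0$ to be an even integer of size $Cq^{\alpha+1}$ with $C$ large. □

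**Lemma 8.** *If $m\le n$, then w.h.p., for every $\delta$, the even part of $\psi\cdot\delta$ has squared $L^2$ norm at least $(mL^C)^{-1}\sum_j\|\delta_j\|_\Sigma^2$. In particular, $S\succeq(mL^C)^{-1}I_m\otimes\Sigma$.*

*Proof.* Take $\ell=\ell_0$. The degree-$\ell$ component of $(q\cdot\tilde x)_+$ is $b_\ell\|q\|^{1-\ell}q^{\otimes\ell}$. Differentiate in $L^2$ at $q=u$ in direction $v$. The degree-$\ell$ component of $\mathbf 1\{u\cdot\tilde x>0\}\,v\cdot\tilde x$ is then $b_\ell T_u(v)$, where

$$T_u(v)=(u\cdot v)u^{\otimes\ell}+\sum_{k=1}^\ell u^{\otimes(k-1)}\otimes v^\perp\otimes u^{\otimes(\ell-k)},\qquad v^\perp=v-(u\cdot v)u.$$

The summands are orthogonal, so $\|T_u(v)\|\ge\|v\|$. Also

$$|\langle T_u(v),T_{u'}(v')\rangle|\le(\ell+1)^2|u\cdot u'|^{\ell-2}\|v\|\|v'\|.$$

By Lemma 7, w.h.p. $(\ell+1)^2\sum_{i\ne j}|u_i\cdot u_j|^{\ell-2}\le1/2$. Hence $\|\sum_jT_{u_j}(v_j)\|^2\ge\frac12\sum_j\|v_j\|^2$ for all $v_j$. Substitute $v_j=a_j\Sigma^{1/2}\delta_j/\sqrt m$. □

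**Lemma 9.** *There is a constant $C_1$ such that, with $\nu=J^{-\alpha}L^{-C_1}$, w.h.p. $S$ has at least $N/300$ eigenvalues that are at least $3\nu$.*

*Proof.* If $m\le m_\infty$, Lemma 8 gives $mI\ge N$ eigenvalues of size at least $I^{-\alpha}/(mL^C)\ge2^{-\alpha}J^{-\alpha}L^{-C}$.

Suppose that $m>m_\infty=N=J^\alpha$, and put $k=2\lceil N/300\rceil\le m/100$. Let $A_\ell=((u_i\cdot u_j)^\ell/m)_{ij}$, which is positive semidefinite with trace one. Its eigenvalue tail is

$$e_\ell(k):=\sum_{i>k}\mu_i(A_\ell)=\min_{\dim\mathcal U\le k}\frac1m\sum_j\operatorname{dist}(u_j^{\otimes\ell},\mathcal U)^2.$$

Put $\ell_1=\ell_0+1$. By Lemma 7, w.h.p. $\|A_{\ell_1}\|_F^2\le1/(4k)$. Cauchy–Schwarz then gives $e_{\ell_1}(k)\ge1/2$.

Let $\eta=\frac1m\sum_j\|(u_j)_{>M}\|^2$. Split according to whether the first coordinate of $w_j$ exceeds $r$ in absolute value. This gives $\mathbb E\eta\le r+CM^{1-\alpha}/r^2$ for every $r>0$. So for some integer $M\le L^C$, w.h.p. $\eta\le1/(8\ell_1)$.

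Replacing $\mathcal U$ by $\mathcal U\otimes\mathbb R^M\otimes\mathbb R^M$ shows that $e_\ell(kM^2)\le e_{\ell-2}(k)+2\eta$. With $e_{-1}=0$, this also holds for $\ell=1$. Summing over odd $\ell\le\ell_1$ and telescoping,

$$\sum_\ell\big(e_\ell(k)-e_\ell(kM^2)\big)\ge e_{\ell_1}(k)-2\ell_1\eta\ge\tfrac14.$$

Each summand is at most $kM^2\mu_k(A_\ell)$. Thus some odd $\ell\le\ell_1$ has $\mu_k(A_\ell)\ge1/(4\ell_1kM^2)$.

Let $\phi=(\mathbf 1\{w_j\cdot x>0\}/\sqrt m)_j$. Since $G=P[\phi\phi^\top]=\sum_\ell c_\ell^2A_\ell$, we get $\mu_k(G)\ge L^{-C_0}/k$ for a constant $C_0$. Up to signs, the block of $S$ belonging to the first input coordinate $\tilde x_1$ is

$$P[\tilde x_1^2\phi\phi^\top]\succeq r^2(G-G_r),\qquad G_r=P[\mathbf 1\{|\tilde x_1|\le r\}\phi\phi^\top],\qquad\operatorname{tr}G_r\le r.$$

Weyl's inequality and interlacing give $\mu_{k/2}(S)\ge r^2(\mu_k(G)-2r/k)$. Take $r=L^{-C_0}/4$. □

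### A.4 PROOF OF THEOREM 2

Let $X$ have rows $x_i$. The matrix $n\Phi\Phi^\top$ is the entrywise product of $XX^\top$ with the Gram matrix of the normalized activation patterns. By Hoeffding's inequality, all diagonal entries of the latter are at least $1/4$ with probability at least $1-ne^{-m/8}$. Schur's product theorem then gives $n\Phi\Phi^\top\succeq\lambda_{\min}(XX^\top)/4$.

A standard $n\times n$ Gaussian matrix has least singular value at least $n^{-3/2}$ with probability $1-C/n$ (Edelman, 1988). Applying this to the first $n$ columns of $X$ gives $\Phi\Phi^\top\succeq1/K$ with $K=n^{\alpha+5}$. Lemma 5 now applies to every $\lambda\ge0$ and proves the interpolation claim. Since $\rho(m)\ge1/n$, it suffices to prove the risk bounds for $\psi\cdot\delta^\circ$.

**Upper bound.** Take $\nu$ from Lemma 9. If $m\le m_\infty$, Lemma 8 allows us to use in Lemma 6 the form

$$Q(x)=x^\top\big(\Sigma/(mL^C)+\nu\big)^{-1}x,\qquad PQ\le L^CmI+CI^{1-\alpha}/\nu.$$

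If $m>m_\infty$, use $Q=\|x\|^2/\nu$. In both cases (2) and (3) give $\operatorname{tr}S(S+\nu)^{-1}\le PQ\le L^CN\le n/L^3$. Lemma 6 and (10) with $J_1=J$ yield

$$\mathbf{Risk}(\psi\cdot\delta_\nu)+\nu\|\delta_\nu\|^2\le L^C\rho(m). \tag{11}$$

For $\lambda=\nu$, the flow $\delta^\circ(t)$ converges to $\delta_\nu$. This proves the upper bound.

**Lower bound when $1/m\ge J^{-\beta}$.** Here $m\le n$. The odd part of $\psi\cdot\delta$ is $(V\delta)\cdot x$, and $\sum_j\|\delta_j\|_\Sigma^2\ge4\|V\delta\|_\Sigma^2$. By Lemma 8 and $\|\theta\|_\Sigma\ge1$, every $\delta$ satisfies

$$\mathbf{Risk}(\psi\cdot\delta)\ge\|V\delta-\theta\|_\Sigma^2+\frac{4\|V\delta\|_\Sigma^2}{mL^C}\ge\frac{c}{mL^C}.$$

From now on assume $1/m<J^{-\beta}$, so that $\rho(m)\le2J^{-\beta}$. We split the hyperparameters according to $\Lambda$ in (8).

**Strong regularization: $\Lambda>\nu$.** By (8) and (11), $\|\delta^\circ\|\le2\|\delta_\nu\|\le L^CJ^{(\alpha-\beta)/2}$ simultaneously for all such $(\lambda,t)$. For $1\le J'\le d/2$,

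$$\mathbf{Risk}(\psi\cdot\delta^\circ)^{1/2}\ge\|(\theta-V\delta^\circ)_{>J'}\|_\Sigma\ge cJ'^{-\beta/2}-J'^{-\alpha/2}L^CJ^{(\alpha-\beta)/2}.$$

Take $J'=L^{C_2}J$, which is at most $d/2$ by (2). Since $\beta<\alpha$, the second term is at most half the first when $C_2$ is large. The risk is therefore at least $L^{-C}J^{-\beta}$.

**Weak regularization: $\Lambda\le\nu$.** Condition on the inputs and the initialization, and first fix $(\lambda,t)$. The error $\psi\cdot\delta^\circ-\theta\cdot x$ has the form $b+\mathcal M\epsilon$, where $b\in L^2$ does not depend on the noise and $\mathcal M\xi=\psi\cdot g(\hat S)\Phi^\top\xi/\sqrt n$.

By Lemma 9 and (9), the top $k=\lceil N/300\rceil$ eigenvalues of $\hat S$ are at least $\nu$. Let $\xi$ lie in the span of the corresponding left singular vectors of $\Phi$, and put $\delta=g(\hat S)\Phi^\top\xi/\sqrt n$. By (8), $ug(u)\ge1/2$ for $u\ge\nu$. Using (9) again,

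$$\|\mathcal M\xi\|_{L^2}^2=\delta^\top S\delta\ge\tfrac23\delta^\top\hat S\delta-\tfrac\nu3\|\delta\|^2\ge\tfrac13\delta^\top\hat S\delta\ge\frac{\|\xi\|^2}{12n}.$$

So $\mathcal M$ has $k$ singular values of size at least $(12n)^{-1/2}$. Let $\Pi$ project onto its top $k$ right singular vectors. For a vector $b'$ that does not depend on the noise,

$$\|b+\mathcal M\epsilon\|_{L^2}\ge\|b'+\Pi\epsilon\|/\sqrt{12n}.$$

The function $\|b'+\Pi\epsilon\|$ is convex and $1$-Lipschitz in $\epsilon$, with second moment at least $\sigma^2k$. By Talagrand's inequality, it exceeds $\sigma\sqrt k/2$ with probability at least $1-Ce^{-ck}$. On this event the risk is at least $c\kappa N=cJ^{-\beta}$.

It remains to make this uniform in $(\lambda,t)$. For $u\ge1/K$, the value $g(u)$ is $1$-Lipschitz in $t$, is $K^2$-Lipschitz in $\lambda$, and lies within $Ke^{-t/K}$ of its limit as $t\to\infty$. Hence there are $n^C$ pairs with $\Lambda\le\nu$ whose predictors approximate those of all such pairs within $1/n$ in $L^2$, for every realization of the noise. Since $k\ge n^c$, a union bound completes the proof. □

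### A.5 PROOF OF THEOREM 3

Define $J$ and $N$ as in (2), with $pm$ in place of $m$. Put $J_1=\min\{J,(n/L^5)^{1/\alpha}\}$ and $\nu=pJ_1^{-\alpha}$. In Lemma 6 take

$$Q(x)=\frac1{m\nu}\sum_j\|x^{(j)}\|^2.$$

The mean of $PQ$ over the masks is at most $CJ_1^\alpha$, so w.h.p. $PQ\le n/L^3$.

We have $S(S+\nu)^{-1}\preceq1$ and $S(S+\nu)^{-1}\preceq S/\nu$. Use the first bound on the diagonal entries of unmasked weights with input coordinate at most $I_1$, and the second on all other entries. This gives

$$\mathbb E\operatorname{tr}S(S+\nu)^{-1}\le pmI_1+J_1^\alpha\sum_{i>I_1}i^{-\alpha}.$$

Choose $I_1=\lceil J_1/(pm)^{1/\alpha}\rceil$ if $pm\le J_1^\alpha$, and $I_1=0$ otherwise. The right side is then at most $CJ_1\min\{pm,J_1^\alpha\}^{1-1/\alpha}\le CN$. By Lemma 6, (10) and Markov's inequality, w.h.p.

$$\mathbf{Risk}(\psi\cdot\delta_\nu)\le L^C\Big(\frac1{pm}+J_1^{-\beta}+\kappa N\Big)=\tilde O\big(\rho(pm)+n^{-\beta/\alpha}\big).$$

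Since $\nu\ge p/n$, Lemma 5 with $K=n/p$ transfers this bound to the network trained with $\lambda=\nu$.

For the last claim, both $\rho(m_{\rm opt})$ and $n^{-\beta/\alpha}\le\kappa^{\beta/\alpha}$ are smaller than $\kappa^{\beta/(\alpha+\beta)}$ by a power of $n$. By Theorem 2, the dense network has optimally tuned risk $\tilde\Theta(\kappa^{\beta/(\alpha+\beta)})$ for $m\ge m_\infty$. □
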